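# Sharp probabilistic bounds for approximation by shallow perceptron networks

Claude

*Autonomous unpublished manuscript*

**Highlights**

- A lower bound on approximation errors that holds on every finite domain and cannot be obtained by counting perceptrons.
- A matching upper bound on all domains in general position and on pixel grids.
- An estimate of the number of tuples of perceptrons that nearly cancel.

**Abstract.** Approximation of a random binary-valued function on $m$ points of $\mathbb R^d$ by linear combinations of $n$ signum perceptrons is studied. It is proven that on every domain the squared error is, with high probability, at least $m-(1+o(1))\,nd\ln m$, provided that $nd=m^{o(1)}$. Arguments that use only the number of perceptrons cannot give a constant better than $2$ in place of $1$. For $d$ fixed and $n$ even or tending to infinity, the bound is attained on every domain in general position and on grids.

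**Keywords:** Shallow networks; Perceptrons; Random functions; Hyperplane arrangements; Covering numbers

## 1. Introduction

The limitations of a network architecture can be measured by how well it fits a function chosen at random. Such a function has no structure to exploit, so any reduction of the error is due to the flexibility of the model.

Kůrková and Sanguineti (2017, Theorem 6.1 and Corollary 6.2) studied this question for one hidden layer of $n$ signum perceptrons on an arbitrary set $X$ of $m$ points in $\mathbb R^d$. They showed that for $n$ below $\lambda^2m/(6(d+2)\ln m)$, almost every $f:X\to\{-1,1\}$ has $l_1$-distance at least $(1-\lambda)m$ from the networks with a threshold output. They transferred this bound to the set $\operatorname{span}_nP_d(X)$ of networks with a linear output, where it gives

$$\|f-\operatorname{span}_nP_d(X)\|_2^2\ge(1-\lambda)m/2 .$$

Their argument depends only on sizes of sets, and they expected that it is not tight.

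To our knowledge, the best bound available for linear outputs on arbitrary domains is the union bound over subspaces used in model selection (see, e.g., Birgé & Massart, 2001). It gives a squared error of at least $m-(2+o(1))\,nd\ln m$. The size of the dictionary alone can give no more, because $m^d$ independent random sign vectors attain the constant $2$. In the other direction, overfitting of order $\ln m$ is known to occur in neural regression (Hagiwara et al., 2001; Fukumizu, 2003).

In this paper we determine the error up to lower-order terms. For $nd=m^{o(1)}$ and **every** domain, we prove that with high probability

$$\|f-\operatorname{span}_nP_d(X)\|_2^2\ \ge\ m-(1+o(1))\,nd\ln m .$$

No restriction is placed on the weights. For $d$ fixed and $n$ even or tending to infinity, **equality holds on every domain in general position and on grids**. Thus neither the constant nor the logarithm can be improved. The range of $n$ contains all polynomials in $\ln m$, which is the range emphasized by Kůrková and Sanguineti.

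The improvement has a geometric cause. The exact position of a perceptron matters only if other perceptrons nearly cancel it. We show that nearly cancelling tuples number at most roughly the square root of all tuples.

Section 2 fixes notation. Section 3 counts nearly cancelling tuples, and Section 4 turns the count into an estimate of covering numbers. Section 5 constructs the pairs of perceptrons needed for the matching bound. Section 6 contains the main theorems. Section 7 discusses related work and limitations, and Section 8 concludes.

## 2. Preliminaries

Let $X\subset\mathbb R^d$ have $|X|=m\ge3$ points. Functions on $X$ are vectors in $\mathbb R^m$, and $\|\cdot\|=\|\cdot\|_2$. The letter $C$ denotes absolute constants, which may change from line to line. With $\operatorname{sgn}0=1$, let

$$P_d(X)=\{x\mapsto\operatorname{sgn}(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.$$

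The set $\operatorname{span}_nP_d(X)$ consists of the linear combinations of $n$ elements of $P_d(X)$. Let $B_n$ be the set of its elements of norm at most one. As $\operatorname{span}_nP_d(X)$ is a finite union of subspaces, the reduction of the squared error is

$$\Gamma_n(f):=\|f\|^2-\|f-\operatorname{span}_nP_d(X)\|^2=\max_{h\in B_n}\langle f,h\rangle^2 .$$

For $x\in X$ and $z\in\mathbb R^d$ put

$$\ell_x(z)=x_d+z_1x_1+\dots+z_{d-1}x_{d-1}+z_d .$$

The hyperplanes $H_x=\{\ell_x=0\}$ are distinct. Let $U$ be the set of sign vectors $x\mapsto\operatorname{sgn}\ell_x(z)$ of the open cells of their arrangement. A small change of parameters makes any perceptron satisfy $v_d\ne0$ and $v\cdot x+b\neq0$ on $X$, without changing its values. Hence $P_d(X)=U\cup(-U)$.

We use three elementary facts.

**(F1)** Any $s$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom si\le(s+1)^d$ cells.

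**(F2)** From at most $m$ hyperplanes, sample each independently with probability $p$, where $p=1$ or $p\delta\ge4d\ln m$. With probability at least $3/4$, every two cells separated by more than $\delta$ hyperplanes are separated by a sampled one. This follows from (F1) and a union bound.

**(F3)** Let the values of $f$ be independent uniform signs or independent standard normal variables. For any $N$ functions $h$ of norm at most $\rho$, with probability at least $1-e^{-u}$ all of them satisfy $\langle f,h\rangle\le\rho\sqrt{2\ln N+2u}$.

## 3. Estimates of numbers of nearly cancelling perceptrons

For each $x\in X$, let $\mathcal C_x\subseteq\{-1,1\}^r$ be a set in which **no two words differ in exactly one coordinate**. A tuple $(g_1,\dots,g_r)\in U^r$ *violates* $x$ if $(g_1(x),\dots,g_r(x))\notin\mathcal C_x$. Put $R=rd$. There can be about $m^R$ tuples. We show that at most about $m^{R/2}$ of them have few violations.

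Pick a point in each cell and an open simplex $\Delta$ containing these points. Perturb the functions $\ell_x$, keeping their signs at the picked points, so that the $H_x$ and the facet hyperplanes of $\Delta$ are in general position. Every element of $U$ is still the sign vector of a cell in $\Delta$, so it suffices to count tuples of such cells. The perturbed arrangement is used only in Lemma 3.1 and in the proof of Theorem 3.2.

Let $Y\subseteq X$. Let $L=L_1\times\dots\times L_r$, where each $L_j$ is $\mathbb R^d$ or a nonempty intersection of hyperplanes $H_x$ with $x\notin Y$. Put $D=\dim L$. A *chamber* is a product $Q=Q_1\times\dots\times Q_r$, where $Q_j$ is the closure of a cell cut out of $L_j\cap\Delta$ by the hyperplanes of $Y$. Each chamber is a simple $D$-dimensional polytope. It is *admissible* if its sign vectors violate no point of $Y$.

Let $F_i(Y,L)$ be the number of pairs consisting of an admissible chamber and one of its faces of codimension $i$.

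By the Dehn–Sommerville relations (Ziegler, 1995, Section 8.3), the number $f_i$ of faces of codimension $i$ of a simple $D$-polytope satisfies

$$f_i=\sum_{l\le i}\binom{D-l}{i-l}h_l,\qquad h_l=h_{D-l}\ge0 .$$

For $D/2<i\le D$, we have $h_i=h_{D-i}\le f_{i-1}$, and the remaining terms of $f_i$ sum to at most $Df_{i-1}$. Also $f_D=\sum_lh_l$ and $h_l\le f_l$. Thus

$$f_i\le(D+1)f_{i-1}\quad(i>D/2),\qquad\quad f_D\le2\sum_{i\le D/2}f_i. \tag{1}$$

The next proof adapts the deletion method of Edelsbrunner, Seidel, and Sharir (1993) and Aronov, Matoušek, and Sharir (1994).

**Lemma 3.1.** *Let $A=48R^2\ln m$. For all $Y$, $L$ and $i\le D/2$,*

$$F_i(Y,L)\le A^D\max(1,|Y|)^{D/2}.$$

**Proof.** We use induction on $D$, the case $D=0$ being trivial. If $|Y|\le R^2$, there are at most $(R^2+d+1)^D$ vertices. Each lies in at most $2^D$ chambers and in $2^D$ faces of each. So $F_i(Y,L)\le(12R^2)^D$.

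Let $s=|Y|>R^2$, and let $(Q,\varphi)$ be a pair counted by $F_i(Y,L)$. The face $\varphi$ is defined by exactly $i$ equations, so at least $s-i$ points $x\in Y$ occur in none of them. Deleting such an $x$ gives a *parent* pair $(Q',\varphi')$ counted by $F_i(Y\setminus x,L)$. Here $Q'\supseteq Q$, and $\varphi'=\prod_j\varphi'_j$ is defined by the same equations as $\varphi$.

Fix $x$ and a parent. Let $J_0$ be the set of indices $j$ for which $\ell_x$ takes both signs on $\varphi'_j$. A child is determined by its word at $x$, and the coordinates of this word outside $J_0$ are forced. By the assumption on $\mathcal C_x$, the parent has at most $\max(1,2^{|J_0|-1})$ children. This is the number of subsets of $J_0$ of even size.

For $J\subseteq J_0$, let $L^{x,J}$ be obtained by intersecting the factors $L_j$, $j\in J$, with $H_x$. Intersecting the parent with $L^{x,J}$ gives a pair counted by $F_i(Y\setminus x,L^{x,J})$. This pair determines the parent, since it has the same sign vectors and defining equations. Hence

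$$(s-i)F_i(Y,L)\le\sum_{x\in Y}\Big(F_i(Y\setminus x,L)+\sum_{|J|=2,4,\dots}F_i(Y\setminus x,L^{x,J})\Big),$$

where $J$ contains only indices with $\dim L_j\ge1$.

If $|J|=2e$, then $L^{x,J}$ has dimension $D-2e$. At most $e$ applications of (1) lower the codimension to at most $(D-2e)/2$, where the induction hypothesis applies. With $u=s-1$, the inner sum is therefore at most

$$\sum_{e\ge1}r^{2e}(R+1)^eA^{D-2e}u^{D/2-e}\le E(u):=4R^3A^{D-2}u^{D/2-1}.$$

Let $\phi(s)$ be the largest value of $F_i(Y,L)$ with $|Y|=s$ and $\dim L=D$. Since $(s-i)\binom si=s\binom{s-1}i$, we obtain

$$\frac{\phi(s)}{\binom si}\le\frac{\phi(s-1)+E(s-1)}{\binom{s-1}i}.$$

For $R^2\le u\le s$ we have $\binom si/\binom ui\le(s/u)^i(1-i^2/u)^{-1}\le2(s/u)^{D/2}$. Summing the recurrence from $u=R^2$ gives

$$\phi(s)\le2s^{D/2}\big((12R^2)^D+8R^3A^{D-2}\ln m\big)\le A^Ds^{D/2}.\qquad\square$$

We pass to tuples with few violations by random sampling, in the manner of Clarkson and Shor (1989).

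**Theorem 3.2.** *On a domain of at most $m$ points, the number of tuples in $U^r$ with at most $k$ violations is at most*

$$m^{R/2}\big(2(k+1)R\ln m\big)^{CR}.$$

**Proof.** Sample $Y$ with $p=1/(4k+4)$, and put $\delta=4d\ln m/p$. A given tuple violates no point of $Y$ with probability at least $3/4$. So there is a $Y$ that has the property in (F2) and for which at least half of the tuples lie in admissible chambers, with $L=\mathbb R^R$. By (1) and Lemma 3.1, the numbers of vertices of these chambers sum to at most $(R+2)A^Rm^{R/2}$.

Consider a factor $Q_j$ with $V_j$ vertices. Its barycentric subdivision has $d!\,V_j$ simplices. In one such simplex, choose $d+1$ generic interior points close to its vertices. Every hyperplane meeting the interior separates the first point from one of the others. By (F2), there are at most $d\delta$ such hyperplanes.

By (F1), $Q_j$ thus contains at most $d!\,V_j(d\delta+1)^d$ cells of the full arrangement. The chamber has $\prod_jV_j$ vertices, so the number of tuples is at most

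$$2(R+2)A^Rm^{R/2}\big(d(d\delta+1)\big)^R.\qquad\square$$

**Corollary 3.3.** *For $k\ge0$ and $\delta>0$ there is a list of at most*

$$m^{R/2}\big(2(1+k/\delta)R\ln m\big)^{CR}$$

*tuples in $U^r$ with the following property. Every tuple with at most $k$ violations differs from some listed tuple at no more than $\delta$ points in each coordinate.*

**Proof.** Take a maximal family of tuples with at most $k$ violations in which any two differ at more than $\delta$ points in some coordinate. It has the required property.

Sample $Y$ with $p=\min(1,4d\ln m/\delta)$. By Markov's inequality and (F2), for some $Y$ the members have distinct restrictions to $Y$, and at least half of them have at most $4pk$ violations in $Y$. Apply Theorem 3.2 to $Y$. $\square$

## 4. Estimates of covering numbers of sets of input–output functions

Output weights of functions in $B_n$ can be very large. We first show that they can nevertheless be taken from a short list.

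**Lemma 4.1.** *For $0<\varepsilon\le1$ there is $\Omega\subset\mathbb R^n$ with $|\Omega|\le(2n\ln m/\varepsilon)^{Cnd}$ such that every $h\in B_n$ is within $\varepsilon$ of some $\sum_jw_jg_j$ with $w\in\Omega$ and $g_j\in U$.*

**Proof.** Write $h$ as a combination of $r\le n$ linearly independent $g_j\in U$. Put $a_x=(g_j(x))_{j\le r}$ and $G=\sum_xa_xa_x^T$, so that $\|\sum_jw_jg_j\|^2=w^TGw$.

By Batson, Spielman, and Srivastava (2012), for any vectors $a_x\in\mathbb R^r$ there are $s_x\ge0$, at most $4r$ of them nonzero, with

$$G\preceq\sum_xs_xa_xa_x^T\preceq9G .$$

Taking traces gives $s_x\le9m$. Round each nonzero $s_x$ up to the nearest of $1,2,4,\dots$. The resulting matrix $\tilde G$ satisfies $G\preceq\tilde G\preceq19G$.

The matrix $\tilde G$ is determined by at most $4r$ exponents and a sign matrix of size at most $4r\times r$. The entries of the latter are the signs of the quadratic polynomials $\ell_x(z_j)$ in at most $5rd$ variables, namely the coordinates of the points $x$ and the parameters $z_j$.

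By Warren (1968), $N$ quadratic polynomials in $V\le N$ variables have at most $(8eN/V)^V$ strict sign patterns. For $V>N$ there are at most $2^V$. Hence $\tilde G$ takes at most $(2n\ln m)^{Cnd}$ values.

For each value, take an $\varepsilon$-net of the ball of radius $\sqrt{19}$ in the norm $(w^T\tilde Gw)^{1/2}$. It needs at most $(10/\varepsilon)^r$ points. Let $\Omega$ be the union of these nets, padded with zeros. $\square$

From now on, put

$$\eta=\sqrt{\frac{\ln(3nd\ln m)}{\ln m}} .$$

Note that $\eta\ge(\ln m)^{-1/2}$, and that $\eta\to0$ when $nd=m^{o(1)}$.

**Theorem 4.2.** *If $\eta\le1$, there is a set $\mathcal N\subset\operatorname{span}_nP_d(X)$ within distance $\eta/2$ of every element of $B_n$ such that*

$$\ln|\mathcal N|\le\big(\tfrac12+C\eta\big)\,nd\ln m .$$

**Proof.** Apply Lemma 4.1 with $\varepsilon=\eta/4$, and fix $w\in\Omega$. It suffices to encode, within error $\varepsilon$, every sum $\sum_jw_jg_j$ of norm at most $2$.

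The *level* of a nonzero weight is $\lfloor\log_{2n}|w_j|\rfloor$. Let $q=\lceil1/\eta\rceil+1$. Some residue class modulo $q$ contains the levels of at most $n/q$ units. Record these units exactly, in at most $(m+1)^{dn/q}$ ways.

The other units fall into *bands* of $q-1$ consecutive levels. We process the bands from the heaviest to the lightest, replacing each $g_j$ by some $\tilde g_j\in U$ with $\|w_j(g_j-\tilde g_j)\|\le\varepsilon/n$.

Consider a band of $r$ units whose levels correspond to $a\le|w_j|<a(2n)^{q-1}$. Let $\psi$ be the weighted sum of all units recorded or replaced so far, and define

$$\mathcal C_x=\Big\{c\in\{-1,1\}^r\ \Big|\ \big|\psi(x)+\textstyle\sum_{j\in\text{band}}w_jc_j\big|<a\Big\}.$$

Changing one coordinate of $c$ changes the sum by at least $2a$. So these sets satisfy the assumption of Section 3.

Weights in lighter bands are smaller than $a/(2n)$ in absolute value, so those bands contribute less than $a/2$ at each point. The sum of $\psi$, the current band and the lighter bands has norm at most $3$. At a violated point its absolute value is at least $a/2$. Hence the current band has at most $k=36/a^2$ violations.

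Apply Corollary 3.3 with $\delta=\varepsilon^2a^{-2}(2n)^{-2q}$. Each replacement causes an error of at most $2|w_j|\sqrt\delta\le\varepsilon/n$. The ratio $k/\delta=36(2n)^{2q}/\varepsilon^2$ does not depend on $a$. Given the earlier choices, the logarithm of the number of choices for this band is therefore at most

$$\tfrac12rd\ln m+Crdq\ln(3nd\ln m).$$

Adding over the bands gives

$$\ln|\mathcal N|\le\ln|\Omega|+\frac{nd}q\ln(m+1)+\frac{nd}2\ln m+Cndq\ln(3nd\ln m).$$

Every term except the third is at most $C\eta\,nd\ln m$. $\square$

## 5. Construction of weakly overlapping wedges

In this section $d$ is fixed and $m\to\infty$. We call a sequence of domains *rich* if $|P_d(X)|\ge m^{d-o(1)}$. A domain is in *general position* if no hyperplane contains $d+1$ of its points.

**Proposition 5.1.** *Domains in general position and grids $\{1,\dots,N\}^d$ are rich.*

**Proof.** In general position, $|P_d(X)|=2\sum_{i\le d}\binom{m-1}i$ (Cover, 1965). This also covers grids with $d=1$.

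Let $d\ge2$, and let $c$ denote positive constants depending on $d$. The integer points in the ball of radius $N/4$ span at least $cN^{d(d-1)}$ hyperplanes through the origin (Bárány, Harcos, Pach, & Tardos, 2001). Short integer vectors are too few to serve as normals for all of them, so half have a primitive normal of length at least $cN^{d-1}$.

This length is the determinant of the lattice of integer points in the hyperplane. That lattice contains $d-1$ independent vectors of length at most $N$. By Hadamard's inequality, its shortest nonzero vector has length at least $cN$. Thus each translate of the hyperplane contains a bounded number of grid points.

Translating to the central grid points gives at least $cN^{d^2}=cm^d$ distinct hyperplanes spanned by $X$. These correspond to distinct flats of the arrangement $\{v\cdot x+b=0\}_{x\in X}$ in parameter space. An arrangement has at least as many cells as flats (Zaslavsky, 1975). $\square$

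For $g,g'\in U$, the *wedge* $W(g,g')$ is the set of points where $g$ and $g'$ differ. Its size is the *distance* between them. Following a generic segment between their cells, one can pass from $g$ to $g'$ within $U$ by changing the points of $W(g,g')$ one at a time.

Fix $\gamma\in(0,1/4)$ and put

$$t=\lceil\ln^2m\rceil,\quad K=(t+1)^{2d},\quad T=m^\gamma,\quad M=\lfloor m^{d(1-2\gamma)}\rfloor,\quad\beta=\frac{\ln M}t .$$

By (F1), wedges have at most $K$ different intersections, or *traces*, with any set of at most $t$ points.

**Lemma 5.2.** *On rich domains, for large $m$ there are wedges $W_1,\dots,W_M$ of size $t$ such that every point lies in at most $2M/T$ of them and*

$$\sum_{i,j}e^{\beta|W_i\cap W_j|}\le M^2m^{o(1)}. \tag{2}$$

**Proof.** Apply Theorem 3.2 with $r=2$ and $\mathcal C_x=\{(1,1),(-1,-1)\}$. It shows that at most $m^{d+o(1)}$ pairs in $U$ are within distance $2t$. By richness and the Cauchy–Schwarz inequality,

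$$\text{at least }m^{d-o(1)}\text{ balls of radius }t\text{ are needed to cover }U. \tag{3}$$

We choose the wedges one by one. Suppose that fewer than $M$ have been chosen. Call them *old*, count them with multiplicity, and put

$$\Psi(W)=\sum_{W'\text{ old}}e^{\beta|W\cap W'|}.$$

A point is *crowded* if it lies in at least $M/T$ old wedges. It suffices to find a wedge $W$ of size $t$ with no crowded point and with $\Psi(W)\le M(2K)^{d/\gamma+1}$. Indeed, $K=m^{o(1)}$, and the diagonal terms of (2) sum to $M^2$.

For a set $F$ of at most $t$ points, divide the old wedges into at most $K$ *classes* according to their traces on $F$. Let $Y(F)$ consist of $F$, the crowded points, and all points lying in at least a fraction $1/T$ of some class. Then $|Y(F)|\le t+tT+KtT$.

*The procedure.* Fix $g\in U$. We maintain $g'\in U$, the wedge $W=W(g,g')$ and a set $F\subseteq W$, starting from $g'=g$ and $F=\emptyset$. Stage $s=0,1,\dots$ begins with a wedge $W^0$ such that $|W^0|<t$ and $\Psi(W^0)\le\Psi_s:=M(2K)^s$.

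The run *fails* if every element of $U$ that agrees with $g'$ on $Y(F)$ is at distance less than $t$ from $g$. Otherwise, move $g'$ one point at a time towards such an element at distance at least $t$. No point of $Y(F)$ changes during this walk, so $W$ never acquires a crowded point.

Stop as soon as $|W|=t$ or $\Psi(W)>K\Psi_s$. For large $m$ we have $e^\beta\le2$, so at this moment $\Psi(W)\le\Psi_{s+1}$. If $|W|=t$, the run *succeeds*.

Otherwise, some trace $I$ on $W$ is shared by $N_1$ old wedges, where $N_1e^{\beta|I|}>\Psi_s$. These wedges all belong to the class with trace $I\cap F$ on $F$. The size $N_0$ of this class satisfies $N_0e^{\beta|I\cap F|}\le\Psi(W^0)\le\Psi_s$. Hence

$$N_1>N_0\,e^{-\beta|I\setminus F|}. \tag{4}$$

Moreover $I\not\subseteq W^0$, since otherwise $\Psi(W^0)>\Psi_s$. So $I$ contains a point changed during this stage. That point lies outside $Y(F)$, which gives $N_1<N_0/T$. With (4), we get $\beta|I\setminus F|>\ln T$.

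Replace $F$ by $F\cup I$ and begin the next stage. Since $|F|\le t$, there are at most $\beta t/\ln T\le d/\gamma$ such updates. So a successful run yields the required wedge.

*Some run succeeds.* We count the sets $F$ that can occur as $g$ varies. Fix the current $F$, the class, and the value $k=|I\setminus F|$. By (4), $I$ is the trace of a wedge on more than $N_0e^{-\beta k}$ members of the class. Each member carries at most $K$ traces, so there are at most $Ke^{\beta k}$ possibilities for $I$.

The values of $k$ in one run sum to at most $t$. Hence the number of sets $F$ that occur is at most

$$(d/\gamma+1)(K^2t)^{d/\gamma}e^{\beta t}=Mm^{o(1)}.$$

For each such $F$ and each restriction of an element of $U$ to $Y(F)$, choose one element of $U$ with that restriction. By (F1), at most $MT^dm^{o(1)}\le m^{d(1-\gamma)+o(1)}$ elements are chosen. Every $g$ whose run fails is within distance $t$ of one of them. By (3), not all runs fail. $\square$

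## 6. Sharp estimates of approximation errors

We first derive the lower bound, which needs no assumption on the domain.

**Theorem 6.1.** *Let $X\subset\mathbb R^d$ be any set of $m\ge3$ points, and let $n\ge1$ satisfy $\eta\le1$. For $f$ chosen uniformly from $\{-1,1\}^X$,*

$$\Pr\Big(\|f-\operatorname{span}_nP_d(X)\|_2^2\ \ge\ m-(1+C\eta)\,nd\ln m\Big)\ \ge\ 1-2m^{-\eta nd}.$$

*The same holds for $f$ with independent standard normal values, with $\|f\|^2$ in place of the leading term $m$.*

**Proof.** Let $u=\eta nd\ln m$. Take $\mathcal N$ from Theorem 4.2 and discard its elements of norm above $1+\eta/2$. By (F3), with probability at least $1-e^{-u}$,

$$\max_{\tilde h\in\mathcal N}\langle f,\tilde h\rangle\le(1+C\eta)\sqrt{nd\ln m}.$$

The set $B_{2n}$ lies in at most $(m+1)^{2nd}$ subspaces of dimension at most $2n$. The unit sphere of each has a $1/2$-net of at most $5^{2n}$ points. By (F3) again, with probability at least $1-e^{-u}$,

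$$\max_{h\in B_{2n}}\langle f,h\rangle\le C\sqrt{nd\ln m}.$$

Every element of $B_n$ is the sum of an element of $\mathcal N$ and an element of $(\eta/2)B_{2n}$. Hence $\Gamma_n(f)\le(1+C\eta)\,nd\ln m$ on the intersection of the two events. $\square$

The next theorem shows that the constant is attained on all rich domains.

**Theorem 6.2.** *Let $d$ and $\gamma\in(0,1/4)$ be fixed, let the domains be rich, and let $f$ be uniform in $\{-1,1\}^X$. With probability tending to one, for all $n\le m^{\gamma^2/4}$,*

$$\|f-\operatorname{span}_nP_d(X)\|_2^2\ \le\ m-(1-3\gamma)\cdot2\lfloor n/2\rfloor\,d\ln m .$$

**Proof.** Take the wedges $W_i=W(g_i,g_i')$ from Lemma 5.2. The function $u_i=(g_i-g_i')/2$ uses two perceptrons, equals $\pm1$ on $W_i$, and vanishes elsewhere. Put

$$b=\sqrt{2(1-\gamma)\beta},\qquad\tau=\sqrt{2t\ln(4K)} .$$

Then $b\to0$, $\tau=o(bt)$ and $e^{b\tau}=m^{o(1)}$. For $I\subseteq W_i$, define

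$$S_i(I)=\sum_{x\in I}u_i(x)f(x),\qquad L_i(I)=e^{bS_i(I)}(\cosh b)^{-|I|}.$$

Call $W_i$ *good* if $\big|S_i(I)-|I|\tanh b\big|\le\tau$ for every trace $I$ of a wedge on $W_i$, including $I=W_i$. Let $Z_i=L_i(W_i)$ if $W_i$ is good, and $Z_i=0$ otherwise.

Under the probability measure with density $L_i(W_i)$, the variables $u_i(x)f(x)$, $x\in W_i$, are independent with mean $\tanh b$. Hoeffding's inequality gives $\mathbb EZ_i\ge1-2Ke^{-\tau^2/(2t)}=1/2$.

Let $I=W_i\cap W_j$. Since $b\tanh b-\ln\cosh b\le b^2/2$, we have

$$Z_j\le e^{b\tau+b^2|I|/2}\,L_j(W_j\setminus I).$$

The last factor has mean one and is independent of $Z_i$. Hence $\mathbb EZ_iZ_j\le m^{o(1)}e^{(1-\gamma)\beta|W_i\cap W_j|}$.

At most a fraction $2t/T$ of the pairs of wedges intersect. By Hölder's inequality and (2),

$$\Sigma:=\frac1{M^2}\sum_{W_i\cap W_j\ne\emptyset}\mathbb EZ_iZ_j\le m^{o(1)}(2t/T)^\gamma=m^{-\gamma^2+o(1)}.$$

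Put $Z=M^{-1}\sum_iZ_i$ and $Z(x)=M^{-1}\sum_{i:\,x\in W_i}Z_i$. Disjoint wedges give independent variables, so $\operatorname{Var}Z\le\Sigma$. Also $\sum_x\mathbb EZ(x)^2\le t\Sigma$. Thus, with probability tending to one,

$$Z\ge1/4\qquad\text{and}\qquad\max_xZ(x)\le m^{-\gamma^2/3}.$$

On this event, take a maximal family of pairwise disjoint good wedges. Its union meets every good wedge, so the sum of $Z(x)$ over the union is at least $Z$. The family therefore has at least $m^{\gamma^2/3}/(4t)\ge n/2$ members for large $m$.

The corresponding functions $u_i$ are orthogonal, and each satisfies

$$\frac{\langle f,u_i\rangle^2}{\|u_i\|^2}\ge\frac{(t\tanh b-\tau)^2}t=\big(2(1-\gamma)(1-2\gamma)-o(1)\big)\,d\ln m .$$

Projecting $f$ onto the span of $\lfloor n/2\rfloor$ of them proves the statement. $\square$

**Corollary 6.3.** *Let $m\to\infty$ and $nd=m^{o(1)}$, with $n$ even or tending to infinity. Then, in probability,*

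$$\|f-\operatorname{span}_nP_d(X)\|_2^2=\|f\|^2-(1+o(1))\,nd\ln m$$

*in each of the following cases:*

*(i) $f$ is uniform in $\{-1,1\}^X$, $d$ is fixed, and $X$ is a grid or any set in general position;*

*(ii) $f$ has independent standard normal values, $d$ may grow, and $X$ is any set in general position.*

**Proof.** Part (i) follows from Theorem 6.1, Proposition 5.1 and Theorem 6.2, since $\gamma$ can be arbitrarily small.

In (ii), the $d\lfloor n/2\rfloor$ largest values of $f$ are at least $(1-o(1))\sqrt{2\ln m}$ with probability tending to one. Divide their locations into groups of $d$ points. As in Baum (1988), two parallel perceptrons give the indicator of a group. These indicators are orthogonal, and each reduces the squared error by at least $(2-o(1))d\ln m$. Theorem 6.1 gives the reverse inequality. $\square$

For completeness, we record a bound for threshold outputs. Its order of magnitude already follows from the VC-dimension estimate of Baum and Haussler (1989). The proof is standard chaining with the leading constant retained.

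**Proposition 6.4.** *For every $X$, $n\ge16$ and $u\ge1$, a uniform $f\in\{-1,1\}^X$ satisfies, with probability at least $1-2e^{-u}$,*

$$\|f-\operatorname{sgn}\operatorname{span}_nP_d(X)\|_1\ge m-\sqrt{m\big(2(d-1)n\ln n+Cnd\ln\ln n\big)}-C\sqrt{mu}.$$

**Proof.** For $0<\rho\le1$, a class of VC-dimension at most $V$ has a cover of size $(C/\rho)^V$ at Hamming radius $\rho m$ (Haussler, 1995).

Cover $U$, whose VC-dimension is at most $d$, at radius $\rho m/(2n)$. For each unordered choice of $n$ units from this cover, the output functions form a class of VC-dimension at most $n$. Cover it at radius $\rho m/2$. This gives a cover of all the networks at radius $\rho m$, with logarithmic size at most $(d-1)n\ln n+Cnd\ln(2/\rho)$.

Approximate a network $s$ successively at $\rho_k=4^{-k}\ln^{-2}n$, $k\ge0$, until $\rho_km<1$. Apply (F3) with $u$ to the first approximations. Apply it with $u+k$ to the $k$th increments, whose norms are at most $C\sqrt{\rho_km}$. The increments contribute at most $C\sqrt{mnd/\ln n}+C\sqrt{mu}$ to $\langle f,s\rangle$. The statement follows from $\|f-s\|_1=m-\langle f,s\rangle$. $\square$

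## 7. Discussion

The bounds of Kůrková and Sanguineti (2017), their later extension to deep networks (Kůrková & Sanguineti, 2023), and the union bound over subspaces all rest on counting functions. For domains in general position the number of perceptrons is known exactly, so a better count cannot remove the factor $2$. Theorem 6.1 removes it by using the way the cells of an arrangement fit together.

The closest statistical results concern overfitting. Fukumizu (2003) showed that two redundant hidden units make the likelihood ratio statistic grow at least as $\ln m$. For $d=1$ and $n=2$, Corollary 6.3 is essentially the law for the largest standardized increment of a random walk (Shao, 1995). We know of no earlier determination of the constant for general $d$ and $n$.

Lemma 3.1 has two classical special cases, in which sharper estimates are known. For $r=1$ it is a weak form of the Upper Bound Theorem (McMullen, 1970). For $r=2$, with the two signs required to agree, it bounds the sum of squares of cell complexities (Aronov et al., 1994). Its extension to any number of cells under arbitrary constraints of the stated kind is what allows arbitrary output weights. The counting in Lemma 5.2 resembles the encoding arguments for spread families of Alweiss, Lovett, Wu, and Zhang (2021). The truncated second moment in Theorem 6.2 is a standard device for maxima of correlated variables.

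The sharp results concern linear outputs and the $l_2$-norm. We do not claim that the constant in Proposition 6.4 is optimal. For a fixed odd $n$, the two bounds differ by the contribution of one unit. For binary-valued functions, the matching bound is proved only in fixed dimension, so it does not cover Boolean cubes, although Theorem 6.1 does.

Some restriction on $n$ is necessary in Corollary 6.3. For $d=1$ and $n=m^{0.9}$, counting subspaces already gives $\Gamma_n(f)\le(0.2+o(1))\,n\ln m$.

## 8. Conclusions

When $nd=m^{o(1)}$, a linear combination of $n$ signum perceptrons reduces the squared error on a random function by at most $(1+o(1))\ln m$ for each of the $nd$ parameters that position its hyperplanes. This holds on every finite domain. In fixed dimension, with $n$ even or tending to infinity, this reduction is achieved on all domains in general position and on grids.
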